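\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{newfact}[thm]{Fact}

\begin{document}
\title{Optimal space--accuracy trade-off for every frequency statistic\\ of insertion-only streams using Control-Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency statistic of a data stream is a sum $\sum_i g(f_i)$ over the frequencies of its items. Alon, Matias and Szegedy asked how much space is needed to approximate such a sum in an insertion-only stream. Tight trade-offs between space and accuracy are known for particular functions, such as the moments. We determine the trade-off for every nonnegative $g$ with $g(0)=0$, simultaneously in the universe size $n$, the stream length $m$ and the accuracy $\eps$. Our upper and lower bounds match up to a polylogarithmic factor and a constant rescaling of $m$ and $\eps$, and no constant depends on $g$. The answer is governed by the additivity defect $g(x+z)-g(x)-g(z)$. The result extends to functions of several streams, and to additive guarantees such as the one for inner products. A single linear sketch, which does not depend on $g$, attains all these bounds. It consists of subsampled \textit{Tug-of-War} counters, some of which serve as nonlinear control variates.
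\end{abstract}

\section{Introduction}
Routers, query optimizers and log processors see more data than they can keep, so they keep a sketch. The main question about a sketch is how much accuracy a given number of bits can buy.

We study this question in the model of Alon, Matias and Szegedy~\cite{AMS}. There are $r\ge1$ streams over the universe $[n]$, interleaved arbitrarily, with at most $m$ elements in total. Elements are only inserted. The vector $f_i\in\N^r$ lists the number of occurrences of item $i$ in each stream. For $g:\N^r\to\R$ with $g(0)=0$, we want to estimate
\[
\F_g=\sum_{i=1}^n g(f_i).
\]
The function $g(x)=x^k$ gives the frequency moments, and $g(x_1,x_2)=x_1x_2$ gives the inner product. The space complexity of other functions was posed as an open problem in~\cite{AMS}. Pratap, Verma and Kulkarni~\cite{PVK} used control variates to lower the variance of the Tug-of-War sketch for the second moment and the inner product. They asked whether the method extends to other statistics, and how much a better control variate could gain. We address these questions together. Up to polylogarithmic factors, Tug-of-War counters with suitable control variates give the best possible trade-off for every $g\geq 0$, and this trade-off has an explicit formula.

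\subsection{Our approach -- control variates and the additivity defect:}
A control variate is a known quantity that follows the error of an estimator, and can therefore be used to cancel it~\cite{LW}. The length of each stream is easy to maintain, so the linear part of $g$ is free. What should cost space is the \emph{additivity defect}
\[
D(x,z)=g(x+z)-g(x)-g(z).
\]
Our lower bound shows that the defect does cost space, and our upper bound shows that nothing else does.

By repeated halving of the universe, we write $\F_g$ as a combination of signed sums $\sum_i\sigma_i g(f_i)$ with random signs $\sigma_i$. We replace each $f_i$ by a rough estimate $\hat f_i$. This causes an error $\sum_i\sigma_i(g(f_i)-g(\hat f_i))$. Our control variates for it are Tug-of-War sums $\sum_i\sigma_i(f_i-\hat f_i)$, which the sketch gives exactly. The classical method would multiply them by a coefficient. An arbitrary $g$ need not have a slope, so we apply a nonlinear function instead. This function is only approximately additive, and only near zero in a metric built from $g$. Most of our work goes into showing that this is enough.

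\subsection{Our results:}
We measure error against a function $c:\N^r\to\R_{\ge0}$ with $c(0)=0$ and $|g|\le c$. Let $S_{g,c}(n,m,\eps)\ge1$ be the least number of bits that a randomized one-pass algorithm must keep between updates in order to output $\F_g\pm\eps\F_c$ with probability $2/3$. Relative error is the case $c=g$.

Write $|x|$ for the $\ell_1$ norm. For a scale $t>0$, define the \emph{weight} of $x\in\N^r$ and the \emph{length} of a nonzero $z\in\N^r$ by
\[
w_t(x)=\frac{c(x)}{t}+\frac{|x|}{m}+\frac1n,\qquad
\lambda_t(z)=\min\Big\{\sum_j\sqrt{w_t(y_j)}\ :\ z=\sum_j y_j,\ y_j\in\N^r\setminus\{0\}\Big\}.
\]

\begin{defi}\label{def:Q}
A triple $(t,x,z)$ with $z\neq0$ is a \emph{witness} if $\omega=\max\{w_t(x),w_t(z),w_t(x+z)\}$ satisfies
\[
\omega\le4\qquad\text{and}\qquad |D(x,z)|\ge\eps t\sqrt\omega .
\]
Let $Q_{g,c}(n,m,\eps)$ be the supremum of $1$ and of $\lambda_t(z)^{-2}$ over all witnesses.
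\end{defi}

About $1/\omega$ items with frequency $x$, $z$ or $x+z$ fit into a stream with $\F_c\approx t$. The second condition says that a randomly signed sum of their defects exceeds the permitted error. Always $Q_{g,c}\le\min\{n,m\}$. Throughout, $0<\eps<1$ and $\Lambda=r\log_2(4nm/\eps)$.

\begin{thm}[Relative error]\label{thm:rel}
There is an absolute constant $C$ such that for all $r,n,m,\eps$, every $g:\N^r\to\R_{\ge0}$ with $g(0)=0$, and $c=g$,
\begin{align}
Q_{g,c}(n,m,\eps)&\le C\,S_{g,c}(n,Cm,\eps/C),\label{eq:lower}\\
S_{g,c}(n,m,\eps)&\le C\Lambda^{21}\,Q_{g,c}(n,m,\eps/C).\label{eq:upper}
\end{align}
\end{thm}

For the inner product, the usual guarantee is additive. Call $c$ a \emph{gauge} if $|\sqrt{c(x+z)}-\sqrt{c(x)}|\le\sqrt{c(z)}$ for all $x,z$. For example, $\|x\|^p$ is a gauge for every seminorm and every $0<p\le2$.

\begin{thm}[Additive error]\label{thm:add}
Inequalities \eqref{eq:lower} and \eqref{eq:upper} also hold whenever $c$ is a gauge and $g:\N^r\to\R$ satisfies $|g|\le c$. In this case $\lambda_t(z)^2=w_t(z)$.
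\end{thm}

\begin{thm}[One sketch suffices]\label{thm:univ}
For all $r,n,m,\eps$ and $\bar Q\ge1$ there is a random linear sketch of $O(\bar Q\Lambda^{21})$ bits, including its seeds, with the following property. For each pair $(g,c)$ as in Theorem~\ref{thm:rel} or~\ref{thm:add} with $Q_{g,c}(n,m,\eps/C)\le\bar Q$, the sketch yields $\F_g\pm\eps\F_c$ with probability $2/3$.
\end{thm}

Thus no insertion-only algorithm for any of these statistics beats one fixed linear sketch by more than a polylogarithmic factor, after rescaling $m$ and $\eps$ by constants. The general reductions to linear sketches~\cite{LNW,JLY} do not give this, since they need the algorithm to handle deletions. Streams with deletions are in fact a special case of Theorem~\ref{thm:rel}. Take $r=2$, put the deletions in the second stream, and let $g$ depend only on $x_1-x_2$.

\subsubsection{Comment on the overhead of our estimate:}
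We have not optimized the exponent $21$, and our results say nothing about constant-factor gains such as those of~\cite{PVK}. Since $g$ is arbitrary, we charge only for the bits kept during the stream. The final computation may use tables that depend on $g$. The lower bound holds in the same model, even when random bits are free.

For an arbitrary $g$, the complexity can jump when $m$ or $\eps$ changes by a constant factor. When $Q$ has no such jumps, the theorems say that $S=\tilde\Theta(Q)$, where the tilde hides powers of $\Lambda$.

\subsubsection{Comment on the variance reduction:}
The familiar cost $\eps^{-2}$ is only one of the possibilities. If $c$ is a gauge and $D(x,z)^2\le\beta^2c(z)\max\{c(x),c(z),c(x+z)\}$ for all $x,z$, then $Q\le\max\{1,\beta^2/\eps^2\}$. Control variates therefore save a factor $\beta^2$ for all nearly additive functions. Other exponents of $\eps$ occur for natural statistics. In Section~\ref{sec:examples} we show that $\sum_{f_i>0}1/f_i$ takes $\tilde\Theta(\sqrt m/\eps)$ bits, and that the Chernoff coefficient of order $a\le1/2$ between two streams takes $\tilde\Theta(\eps^{-1/a})$ bits, as long as these quantities are below $\min\{n,m\}$.

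\medskip\noindent\textbf{Known results on frequency statistics:}
For the moments, the trade-off is known up to logarithmic factors. In particular it is $\tilde\Theta(n^{1-2/k}\eps^{-2})$ for $k>2$, when this is below $n$~\cite{IW,GW,WZ}. For $k=2$ the logarithms are understood as well~\cite{BZ,SWZ}. Li~\cite{Li} showed that nonnegative frequencies help when $k$ is close to $1$.

For general functions, the closest results classify which ones have small sketches. Braverman and Ostrovsky~\cite{BO10} treat nondecreasing functions. Braverman and Chestnut~\cite{BC} treat nonincreasing ones, including the dependence on $m$. Braverman, Chestnut, Woodruff and Yang~\cite{BCWY} separate subpolynomial from polynomial space for all functions of one variable except the ``nearly periodic'' ones. Pettie and Wang~\cite{PW} sketch all characteristic exponents of L\'evy processes, and Guha, Indyk and McGregor~\cite{GIM} study divergences between two streams. These papers do not determine the trade-off with $\eps$ for a general function. Theorem~\ref{thm:rel} does so, and makes no exception for nearly periodic functions.

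\medskip\noindent\textbf{Known techniques that we use:}
Our sketch combines CountSketch~\cite{CCF} with the subsampling of~\cite{IW}, in the recursive form of~\cite{BO13}. Sketches that serve many functions at once appear in~\cite{BC,BCWY}. Telescoping over levels of precision is the idea of multilevel Monte Carlo~\cite{Giles}, and was recently applied to large moments in~\cite{WXZ}. A precursor of $\lambda_t$ is the lower bound for short linear combinations in~\cite{BCWY}. Adjoining an almost additive function as an extra coordinate comes from the theory of twisted sums~\cite{KP}. Our lower bound combines the information method for set disjointness~\cite{BJKS,Jayram}, a last player who adds a large value as in~\cite{BCWY,WZ}, and a reconstruction argument in the style of~\cite{DN}.

\medskip\noindent\textbf{Organization of the paper:}
Section~\ref{sec:background} collects the tools. Section~\ref{sec:analysis} proves the three theorems. Section~\ref{sec:examples} evaluates the formula on examples, and Section~\ref{sec:conclusion} lists open questions. Two background lemmas are proved in the appendix.

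\section{Background}\label{sec:background}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A hash function is \emph{$k$-wise independent} if its values at any $k$ distinct points are independent and uniform. When $B$ is a power of two, such a function $[n]\to[B]$ can be stored in $O(k\log(nB))$ bits. The squared Hellinger distance is $h^2(P,P')=1-\sum_u\sqrt{P(u)P'(u)}$, and $\mathrm{TV}$ denotes total variation distance.

\begin{newfact}[See~\cite{BJKS}]\label{fact:info}
We have $\mathrm{TV}\le\sqrt2\,h$. If $Z$ is a uniform bit and $\Pi$ has law $P_Z$ given $Z$, then $I(Z;\Pi)\ge h^2(P_0,P_1)$. If $Z_1,\dots,Z_N$ are independent, then $\sum_iI(Z_i;\Pi)\le I(Z_1,\dots,Z_N;\Pi)$.
\end{newfact}

\begin{lem}[Jayram~\cite{Jayram}]\label{lem:jayram}
Let $P_J$, for $J\subseteq[k]$, be distributions of the form $P_J(u)=\prod_{j=1}^k q_j(u,\mathbf 1[j\in J])$. Then $h^2(P_\emptyset,P_{[k]})\le4\sum_j h^2(P_\emptyset,P_{\{j\}})$.
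\end{lem}

\begin{thm}[Bourgain~\cite{Bourgain}]\label{thm:bourgain}
Every pseudometric $d$ on $N\ge2$ points has a map $\Phi$ into Euclidean space with $d(u,v)\le\|\Phi(u)-\Phi(v)\|\lesssim d(u,v)\log N$ for all $u,v$.
\end{thm}

\subsection{Revisiting the Tug-of-War sketch -- arbitrary invariant metrics}
A Tug-of-War counter is a sum $\sum_j\sigma_jv_j$ with random signs. Its mean square is $\sum_jv_j^2$~\cite{AMS}. The same cancellation occurs, up to logarithms, in every translation-invariant metric. We derive this from Theorem~\ref{thm:bourgain} by the averaging argument of~\cite{AMM}, which was used for sketching in~\cite{AKR}.

\begin{lem}\label{lem:type}
Let $H\ge1$ be an integer. Let $d:\Z^s\to[0,1]$ be even and subadditive, with $d(0)=0$ and $d(v)=1$ whenever $\|v\|_\infty>H$. Take at most $n$ vectors $v_j$ with $\|v_j\|_\infty\le H$, and $2k$-wise independent uniform signs $\sigma_j$. Then
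\[
\Big(\E\, d\Big(\sum_j\sigma_jv_j\Big)^{2k}\Big)^{1/k}\lesssim k\,s^2\log^2(2nH)\sum_jd(v_j)^2 .
\]
\end{lem}

\section{Analysis}\label{sec:analysis}
We first prove the lower bound. We then show that a function with small $Q$ is locally almost additive, and use this to build the estimator.

\subsection{The defect costs space -- Proof of the lower bound \eqref{eq:lower}}
The argument works for every pair $(g,c)$. Fix a witness $(t,x,z)$ and an optimal decomposition $z=y_1+\dots+y_k$. Put $\lambda_j=\sqrt{w_t(y_j)}$ and $\lambda=\sum_j\lambda_j=\lambda_t(z)$. Consider an $S$-bit algorithm with accuracy $\eps'=\eps/2600$ on streams of length at most $100m$. Taking a median of constantly many copies, we may assume that it fails with probability at most $10^{-4}$. We show that $S\ge1/(40\lambda^2)$. All coins of the algorithm are drawn in advance and are public.

\medskip\noindent\textbf{The input.}
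Each item independently receives a type. It has type $j\in[k]$ with probability $p_j=1/(2n\lambda\lambda_j)$, it is \emph{special} with probability $p_*=1/(2n\omega)$, and otherwise it is empty. Since all weights are at least $1/n$, we have $p_*\le1/2$ and $\sum_jp_j\le\sum_j\lambda_j/(2\lambda)=1/2$. Let $\kappa=np_*=1/(2\omega)$.

There are $k$ players. An item $i$ of type $j$ has a uniform bit $Z_i$, and player $j$ adds $Z_iy_j$ to $f_i$. A special item $i$ has a uniform bit $A_i$, and every player $j$ adds $A_iy_j$ to $f_i$. The players run the algorithm in turn, each inserting its items in increasing order. Let $\Pi$ be the sequence of the $k$ memory states that they pass on.

Let $W$ be the sum of $\lambda_j^2$ over the items of each type $j$, plus $\omega$ for each special item. Then $\E W=1$. As $\omega\le4$, Markov's inequality gives
\begin{equation}\label{eq:load}
\Pr[W>100\mid i\text{ is special}]\le0.05 .
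\end{equation}

\noindent\textbf{The last state reveals most of the bits $A_i$.}
A referee knows $\Pi$ and the set of special items. For a vector $s$ of signs on these items, she continues the algorithm from its last state in two ways. In the first she adds $x$ to the special items with $s_i=1$. In the second she adds $x$ to those with $s_i=-1$. Both streams have length at most $mW$ and satisfy $\F_c\le tW$. Their values of $\F_g$ differ by exactly
\[
\sum_{i\text{ special}}s_i\big(g(x+A_iz)-g(A_iz)\big)=g(x)\sum_is_i+D(x,z)\langle s,A\rangle .
\]
So she obtains an estimate of $\langle s,A\rangle$. If $W\le100$ and both runs succeed, its error is at most $200\eps't/|D(x,z)|\le E:=1/(13\sqrt\omega)$.

Call a bit vector $a$ \emph{plausible} if her estimate is within $E$ of $\langle s,a\rangle$ for at least $99\%$ of all $s$. She outputs a plausible vector $\hat A$ if there is one, and an arbitrary vector otherwise. For each input with $W\le100$, Markov's inequality shows that $A$ is plausible with probability at least $0.98$ over the coins.

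Suppose that $A$ is plausible. Then $Y=\langle s,A-\hat A\rangle$ satisfies $|Y|\le2E$ for $98\%$ of all $s$. Also $\E Y^4\le3(\E Y^2)^2$, so by the Paley--Zygmund inequality $Y^2\ge\E Y^2/2$ with probability at least $1/12$. Hence the number of wrong bits, which equals $\E Y^2$, is at most $8E^2\le0.1\kappa$. Together with \eqref{eq:load}, this bounds the expected number of wrong bits by $0.1\kappa+0.07\kappa=0.17\kappa$.

\medskip\noindent\textbf{Small states hide the bits $A_i$.}
Fix an item $i$. Condition on the coins, on the types of all other items, and on the bits of the other special items. For $J\subseteq[k]$, let $P^i_J$ be the law of $\Pi$ when exactly the players $j\in J$ add $y_j$ to $f_i$. If $i$ is special, the referee gets $A_i$ wrong with probability at least $\frac12(1-\mathrm{TV}(P^i_\emptyset,P^i_{[k]}))$. The mean of this distance, over $i$ and the conditioning, is therefore at least $0.66$. By Fact~\ref{fact:info} and Jensen's inequality,
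\begin{equation}\label{eq:far}
\frac1n\sum_i\E\,h^2(P^i_\emptyset,P^i_{[k]})\ge\frac15 .
\end{equation}

Now condition on the coins, all the types and all the bits $A_i$. The inputs of the players become independent. The bits of the items of type $j$ affect $\Pi$ only through the $j$-th state, so $\Pi$ carries at most $S$ bits of information about them. Fact~\ref{fact:info} gives $\sum_{i\text{ of type }j}h^2(P^i_\emptyset,P^i_{\{j\}})\le S$. The laws $P^i_J$ do not depend on the type of $i$, so taking expectations yields
\[
\frac1n\sum_i\E\,h^2(P^i_\emptyset,P^i_{\{j\}})\le\frac{S}{np_j}=2S\lambda\lambda_j .
\]
Each $P^i_J$ is a product of the transition probabilities of the $k$ players, so Lemma~\ref{lem:jayram} applies. It bounds the left side of \eqref{eq:far} by $4\sum_j2S\lambda\lambda_j=8S\lambda^2$. Thus $S\ge1/(40\lambda^2)$. \qed

\subsection{Small $Q$ forces local additivity}\label{sec:local}
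Let $(g,c)$ be as in Theorem~\ref{thm:rel} or~\ref{thm:add}. Let $\eps\le1/40$ and $\bar Q\ge Q_{g,c}(n,m,\eps)$. We fix a scale $t$ and divide $g$ and $c$ by it, which does not change $Q$. We use the notation
\[
w=w_1,\qquad \phi=\sqrt w,\qquad R=\bar Q^{-1/2},\qquad\theta=\eps/R,\qquad X=\{x\in\N^r:|x|\le m,\ c(x)\le1\}.
\]
Note that $|g|\le w$, that $\eps\le\theta$, and that $w\le3$ on $X$. Write $\omega(x,z)=\max\{w(x),w(z),w(x+z)\}$.

\begin{lem}\label{lem:defect}
If $|x+z|\le2m$ and $\lambda_1(z)\le\lambda<R$, then $|D(x,z)|\le2\eps\omega+\theta\lambda\sqrt\omega$, where $\omega=\omega(x,z)$.
\end{lem}
\begin{proof}
No triple $(\alpha,x,z)$ with $\lambda_\alpha(z)<R$ is a witness. If $\omega\ge1$, take $\alpha=\omega$. Then $\lambda_\alpha(z)\le\lambda$, and the three weights at scale $\alpha$ are at most $1+2+1$. Hence $|D|\le2\eps\omega$.

If $\omega<1$, take any $\alpha$ with $\max\{\omega,\lambda^2/R^2\}<\alpha\le1$. Then $w_\alpha\le w/\alpha$. So $\lambda_\alpha(z)<R$, and the three weights are at most $\omega/\alpha<1$. Hence $|D|\le\eps\sqrt{\alpha\omega}$. Now let $\alpha$ decrease to its lower limit.
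\end{proof}

A \emph{path} $\pi$ is a finite sequence of steps $s_jy_j$, with $s_j=\pm1$ and $y_j\in X\setminus\{0\}$. It is \emph{positive} if every $s_j$ is $1$. Its \emph{sum} is $\sum_js_jy_j$, and its \emph{length} and \emph{gain} are
\[
\lambda(\pi)=\sum_j\phi(y_j),\qquad\gamma(\pi)=\sum_js_j\,\bar g(y_j).
\]
Here $\bar g$ is $g$ rounded towards zero to a multiple of $\eps/n$. Since $\sum_jw(y_j)\le\lambda(\pi)^2$, we have
\begin{equation}\label{eq:crude}
|\gamma(\pi)|\le\lambda(\pi)^2\qquad\text{and}\qquad\sum_j|y_j|\le m\lambda(\pi)^2 .
\end{equation}

\begin{lem}\label{lem:positive}
Let $\pi$ be a nonempty positive path with sum $z$ and length $\lambda<R$. Then:
\begin{enumerate}
\item[(i)] $\phi(z)\le6(1+\theta)\lambda$;
\item[(ii)] if $|x+z|\le2m$, then $\sqrt{\omega(x,z)}\lesssim\min\{\phi(x),\phi(x+z)\}+(1+\theta)\lambda$;
\item[(iii)] if $\theta\le1$, then $|g(z)-\gamma(\pi)|\lesssim\theta\lambda^2$.
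\end{enumerate}
\end{lem}
\begin{proof}
Suppose first that $c$ is a gauge. The number $\phi(x)$ is the Euclidean norm of $(\sqrt{c(x)},\sqrt{|x|/m},n^{-1/2})$. Therefore $|\phi(x+y)-\phi(x)|\le\phi(y)$ for all $x,y$. This gives (i) and (ii), and also the identity $\lambda_t(z)^2=w_t(z)$ of Theorem~\ref{thm:add}.

Suppose now that $c=g$. Then $|w(x+z)-w(x)|\le w(z)+|D(x,z)|$. Lemma~\ref{lem:defect} and the AM--GM inequality give $|D|\le\omega/10+5\theta^2\lambda^2$. So whenever that lemma applies,
\begin{equation}\label{eq:merge}
\omega(x,z)\le\tfrac{10}9\big(\min\{w(x),w(x+z)\}+w(z)+5\theta^2\lambda^2\big).
\end{equation}
We prove (i) by induction on the number of steps. Choose a step $y$ such that the steps before it and the steps after it each have total length at most $\lambda/2$. Start from $y$ and add the sums of these two groups, skipping a group if it is empty. By \eqref{eq:crude}, all vectors involved have norm at most $m$. By induction, the sum of each nonempty group has weight at most $9(1+\theta)^2\lambda^2$. Two uses of \eqref{eq:merge} give
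\[
w(z)\le\tfrac54\big(1+18(1+\theta)^2+10\theta^2\big)\lambda^2\le36(1+\theta)^2\lambda^2 .
\]
This proves (i), and (ii) follows from \eqref{eq:merge}.

For (iii), use the same recursion in both cases. By (i), all weights in the two additions are $O(\lambda^2)$. By Lemma~\ref{lem:defect}, their defects are $O(\theta\lambda^2)$. The squared lengths of the two groups sum to at most $\lambda^2/2$, so all the defects in the recursion sum to $O(\theta\lambda^2)$. Rounding changes each step $y$ by at most $\eps/n\le\eps w(y)$, which adds at most $\eps\lambda^2$.
\end{proof}

A \emph{hop} is a triple $(x,\pi,x')$, where $x,x'\in X$ and $\pi$ is a path with sum $x'-x$ and length $\lambda<R$. Its \emph{price} is
\[
p=\theta\lambda\,\big(\phi(x)+\phi(x')+\lambda\big).
\]
Negating all steps reverses the hop, negates its gain and keeps its price.

\begin{lem}\label{lem:hop}
Every hop satisfies $\phi(x')\lesssim\phi(x)+\lambda/R$ and $|g(x')-g(x)-\gamma(\pi)|\lesssim\eps w(x)+p$.
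\end{lem}
\begin{proof}
Let $z_+$ and $z_-$ be the sums of the $y_j$ with $s_j=1$ and $s_j=-1$, respectively. Then $x+z_+=x'+z_-$, and this vector has norm at most $2m$ by \eqref{eq:crude}. Hence
\[
g(x')-g(x)=g(z_+)-g(z_-)+D(x,z_+)-D(x',z_-).
\]
Apply Lemma~\ref{lem:positive}(ii) to $(x,z_+)$ and then to $(x',z_-)$, skipping a pair whose second entry is zero. All the weights in these pairs are $O(w(x)+(1+\theta)^2\lambda^2)$. Since $1+\theta\le2/R$, the first claim follows. By Lemma~\ref{lem:defect} and $\eps(1+\theta)\le2\theta$, both defects are
\[
\lesssim\eps w(x)+\theta\lambda\phi(x)+\theta(1+\theta)\lambda^2 .
\]
If $\theta\le1$, Lemma~\ref{lem:positive}(iii) completes the proof.

Let $\theta>1$. Then $|g(z_\pm)|$ and $|\gamma(\pi)|$ are $O(\theta^2\lambda^2)$, so the error is $O(\eps w(x)+p+\theta^2\lambda^2)$. This suffices if $\theta\lambda\le\phi(x)+\phi(x')$. Otherwise, the trivial bound $w(x)+w(x')+\lambda^2$ on the error is at most $p$.
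\end{proof}

The term $\eps w(x)$ does not shrink with the length of the hop, and subsampling would magnify it. We remove it by changing $g$ slightly, using an infimal convolution as in McShane's extension theorem.

\begin{lem}\label{lem:smooth}
There is a function $\tilde g:X\to\R$ with $|\tilde g-g|\lesssim\eps w$ such that every hop satisfies
\begin{equation}\label{eq:smooth}
|\tilde g(x')-\tilde g(x)-\gamma(\pi)|\lesssim p .
\end{equation}
Consequently, every path with sum $0$ and length $\lambda<R$ has $|\gamma(\pi)|\lesssim\theta\lambda^2$.
\end{lem}
\begin{proof}
We claim that for a large absolute constant $K$, every chain of consecutive hops from $x_0$ to $x$ satisfies
\begin{equation}\label{eq:chain}
g(x)\le g(x_0)+\sum_{\text{hops}}(\gamma+Kp)+K\eps w(x).
\end{equation}
Let $C_0\ge1$ be the constant in the first claim of Lemma~\ref{lem:hop}, and put $\beta=1/(2C_0)$. Call a path from $v\in X$ to $v'\in X$ \emph{short} if its length is less than $\beta R\phi(v)$. It is a hop, because $\beta\phi(v)<1$. Lemma~\ref{lem:hop}, applied in both directions, gives $\phi(v')\asymp\phi(v)$. Its price is therefore $O(\theta Rw(v))=O(\eps w(v))$, and so is its error in Lemma~\ref{lem:hop}.

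Cut the chain greedily into blocks. A block that starts at $v$ ends with the first hop at which its total length reaches $\beta R\phi(v)$. Every proper prefix of the block is a short path. So every hop in the block starts at a point where $\phi\asymp\phi(v)$, and the total price of the block is $\gtrsim\theta R\phi(v)^2=\eps w(v)$.

Apply Lemma~\ref{lem:hop} to the longest proper prefix and to the last hop. The increase of $g$ across the block exceeds its gain by at most a constant times the sum of $\eps w(v)$ and the price of the last hop. For large $K$, this is at most $K$ times the total price of the block. The hops left after the last block form a short path ending at $x$, whose error is $O(\eps w(x))$. This proves \eqref{eq:chain}.

Let $\tilde g(x)$ be the infimum of $g(x_0)+\sum(\gamma+Kp)$ over all chains that end at $x$, including the empty chain. By \eqref{eq:chain}, $g-K\eps w\le\tilde g\le g$. Appending a hop to a chain shows that $\tilde g(x')\le\tilde g(x)+\gamma(\pi)+Kp$. The reversed hop gives the other half of \eqref{eq:smooth}. For the last statement take $x=x'=0$, and note that a nonempty path has length at least $\phi(0)$.
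\end{proof}

\subsection{The control variate estimator}\label{sec:estimator}
Let $L=\lceil\log_2n\rceil+7$. Let $k=\Theta(\Lambda)$, and let $B=\Theta(\bar Q\Lambda^{17})$ be a power of two. The constant in $k$ is large, and the constant in $B$ is larger still. Algorithm~\ref{alg:sketch} describes the sketch. It does not depend on $g$, $c$ or $t$.

\begin{algorithm}[ht]
\caption{Subsampled Tug-of-War sketch with control counters}\label{alg:sketch}
\begin{algorithmic}
\State \textbf{Initialize:} For each level $\ell=0,\dots,L-1$, independently choose $2k$-wise independent functions
\State \qquad $h_{\ell,j}:[n]\to[B]$ and $s_{\ell,j}:[n]\to\{\pm1\}$, for each row $j\in[k]$;
\State \qquad $h_\ell:[n]\to[B]$, \ $\sigma'_\ell:[n]\to\{\pm1\}$ \ and \ $\tau_\ell:[B]\to\{\pm1\}$.
\State \qquad Put $\sigma_\ell(i)=\sigma'_\ell(i)\tau_\ell(h_\ell(i))$, \ $I_0=[n]$ \ and \ $I_{\ell+1}=\{i\in I_\ell:\sigma_\ell(i)=-1\}$.
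\State \textbf{Process:} For all $\ell$, $j$ and $b\in[B]$, maintain
\State \qquad $U_{\ell,j,b}=\sum_{i\in I_\ell,\,h_{\ell,j}(i)=b}s_{\ell,j}(i)f_i$ \quad and \quad $V_{\ell,b}=\sum_{i\in I_\ell,\,h_\ell(i)=b}\sigma_\ell(i)f_i$.
\end{algorithmic}
\end{algorithm}

The signs of the control counters $V$ also decide which items survive to the next level. For any numbers $a_i$ we have $\sum_{I_\ell}a_i=\sum_{I_\ell}\sigma_\ell(i)a_i+2\sum_{I_{\ell+1}}a_i$. So if $I_L$ is empty,
\begin{equation}\label{eq:telescope}
\sum_{i=1}^na_i=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\sigma_\ell(i)a_i .
\end{equation}

We keep the normalization of Section~\ref{sec:local}, and assume that $\F_c\le1$. Then every $f_i$ lies in $X$, and $\sum_iw(f_i)\le3$. For $v\in\Z^r$, let $d(v)$ be the least length of a path with sum $v$, capped at $1$. By \eqref{eq:crude}, Lemma~\ref{lem:type} applies to $d$ with $H=m$.

\medskip\noindent\textbf{How to choose the control-variate function:}
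If $d(v)<1$, let $\Gamma(v)$ be the gain of a shortest path with sum $v$. Otherwise let $\Gamma(v)=0$. We use opposite paths for $v$ and $-v$, so that $\Gamma$ is odd.

\begin{lem}\label{lem:level}
Fix a level $\ell$ and the set $I=I_\ell$. Suppose that $\sum_{i\in I}w(f_i)\le W$ for a known number $W\le300L$. With probability at least $1-1/(100L)$, the counters of this level give $\sum_{i\in I}\sigma_\ell(i)\tilde g(f_i)$ with error $O(\theta W\Lambda^{13/2}/\sqrt B)$.
\end{lem}
\begin{proof}
We drop the index $\ell$. Put $\eta=C_1\Lambda\sqrt{W/B}$ for a large constant $C_1$. By the choice of $B$, the ratio $\Lambda^2\eta/R$ is below any prescribed constant. There are four bad events below, and each has probability at most $1/(400L)$.

\emph{Rough estimates.} For $i\in I$, row $j$ gives $v_{i,j}=s_j(i)U_{j,h_j(i)}$. The difference $v_{i,j}-f_i$ is a signed sum of the frequencies that collide with $i$. Since $d\le\phi$ on $X$, the second-moment case of Lemma~\ref{lem:type} gives $\E\,d(v_{i,j}-f_i)^2\le\eta^2/10$.

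Call $x\in X$ \emph{consistent} with $i$ if $d(v_{i,j}-x)\le\eta$ for more than half of the rows. By the Markov and Chernoff bounds, outside a first bad event $f_i$ is consistent with $i$ for all $i\in I$. Let $\hat f_i$ be a consistent point of least weight, or $0$ if there is none. Two majorities share a row, so
\[
\phi(\hat f_i)\le\phi(f_i)\qquad\text{and}\qquad\lambda_i:=d(f_i-\hat f_i)\le\min\{2\eta,\,2\phi(f_i)\}.
\]
We now condition on the rows. The functions $h$, $\sigma'$ and $\tau$ are independent of them.

\emph{The estimator.} Let $I^b=\{i\in I:h(i)=b\}$. We compute the control variates $Z_b=V_b-\sum_{i\in I^b}\sigma(i)\hat f_i$, and output
\[
\sum_{i\in I}\sigma(i)\tilde g(\hat f_i)+\sum_{b\in[B]}\Gamma(Z_b).
\]
For the analysis, let $\pi_i$ be a shortest path with sum $f_i-\hat f_i$, and put
\[
e_i=\tilde g(f_i)-\tilde g(\hat f_i)-\gamma(\pi_i),\qquad
\xi_b=\Gamma(Z_b)-\sum_{i\in I^b}\sigma(i)\gamma(\pi_i).
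\]
The error of the estimator is $\sum_b\xi_b-\sum_i\sigma(i)e_i$. The triple $(\hat f_i,\pi_i,f_i)$ is a hop, so \eqref{eq:smooth} gives $|e_i|\lesssim\theta\eta\phi(f_i)$. The signs $\sigma(i)$ are pairwise independent. By Chebyshev's inequality, $|\sum_i\sigma(i)e_i|\lesssim\theta\eta\sqrt{LW}$ outside a second bad event.

\emph{The error in one bucket.} The concatenation of the paths $\pm\pi_i$ in a bucket may be much longer than $R$. We show that a much shorter path has the same sum \emph{and the same gain}. For $(v,a)\in\Z^{r+1}$, let $d^*(v,a)$ be the least length of a path with sum $v$ and gain $a\eps/n$, capped at $1$. By \eqref{eq:crude}, Lemma~\ref{lem:type} applies to $d^*$ with $H=m+\lceil n/\eps\rceil$. The vectors $u_i=(f_i-\hat f_i,\ \gamma(\pi_i)n/\eps)$ satisfy $d^*(u_i)\le\lambda_i<1$.

The load $M_b=\sum_{i\in I^b}\lambda_i^2/(4\eta^2)$ is a sum of $k$-wise independent terms in $[0,1]$, and its mean is at most $W/(B\eta^2)\le1$. Expand $M_b^k$ and choose the indices one at a time. A new index contributes a factor of at most $\E M_b$, and there are at most $k-1$ ways to repeat an index. Hence $\E M_b^k\le k^k$. Lemma~\ref{lem:type} now gives
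\[
\Big(\E\,d^*\Big(\sum_{i\in I^b}\sigma'(i)u_i\Big)^{2k}\Big)^{1/k}\lesssim k^2\Lambda^2\eta^2 .
\]
Apply Markov's inequality and a union bound over the $B$ buckets. Here $\log B\lesssim\Lambda$, because we may assume that $\bar Q\le n$. Outside a third bad event, every bucket has a path of length $O(\Lambda^2\eta)<R/2$ with sum $\sum_{I^b}\sigma'(i)(f_i-\hat f_i)=\tau(b)Z_b$ and gain $\sum_{I^b}\sigma'(i)\gamma(\pi_i)$.

Follow this path by the reverse of the path that defines $\Gamma(\tau(b)Z_b)$. The result has sum $0$, length $O(\Lambda^2\eta)<R$, and gain $\pm\xi_b$. By Lemma~\ref{lem:smooth}, $|\xi_b|\lesssim\theta\Lambda^4\eta^2$.

\emph{Summing over buckets.} Since $\Gamma$ is odd, $\xi_b=\tau(b)\xi'_b$, where $\xi'_b$ does not depend on $\tau$. The third bad event does not depend on $\tau$ either. By Chebyshev's inequality over $\tau$, outside a fourth bad event $|\sum_b\xi_b|\lesssim\sqrt{LB}\,\theta\Lambda^4\eta^2$. Substituting the value of $\eta$ completes the proof.
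\end{proof}

\begin{cor}\label{cor:scale}
In the original units, for each fixed $t>0$ with $t\ge\F_c$, the sketch gives a number $E_t$ with $|E_t-\F_g|\le C_2\eps t$ with probability at least $0.9$. Here $C_2$ is an absolute constant.
\end{cor}
\begin{proof}
Normalize so that $t=1$. Each item lies in $I_\ell$ with probability $2^{-\ell}$. So with probability at least $0.98$, the set $I_L$ is empty and $\sum_{i\in I_\ell}w(f_i)\le W_\ell:=300L2^{-\ell}$ for every $\ell<L$. The set $I_\ell$ is independent of the hash functions of level $\ell$. Apply Lemma~\ref{lem:level} at each level, and combine the estimates as in \eqref{eq:telescope}. With probability at least $0.97$ overall, we obtain $\sum_i\tilde g(f_i)$ with error
\[
\lesssim\sum_{\ell<L}2^\ell\theta W_\ell\Lambda^{13/2}/\sqrt B\lesssim\theta\Lambda^{17/2}/\sqrt B\lesssim\theta R=\eps .
\]
Finally, $\sum_i|\tilde g(f_i)-g(f_i)|\lesssim\eps\sum_iw(f_i)\le3\eps$.
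\end{proof}

\subsection{Finding the scale -- Proof of Theorems~\ref{thm:rel}, \ref{thm:add} and~\ref{thm:univ}}
The lower bound has been proved, and \eqref{eq:upper} follows from Theorem~\ref{thm:univ}. It remains to achieve error $O(\eps\F_c)$ for $\eps$ below a small constant. Replacing $\eps$ by $\eps/C$ then gives that theorem.

\medskip\noindent\textbf{Relative error.}
Let $\mathcal T$ be the set of integer powers of two $t$ such that $g(x)\le t<2ng(x)$ for some $|x|\le m$. It has $2^{O(\Lambda)}$ elements. Keep $O(\Lambda)$ independent sketches, and let $E_t$ be the median of their estimates. With probability $0.9$, we have $|E_t-\F_g|\le C_2\eps t\le t/8$ for all $t\in\mathcal T$ with $t\ge\F_g$. Scan $\mathcal T$ in decreasing order, and output the first $E_t$ that exceeds $t/4$. Output $0$ if there is none.

If $\F_g=0$, the output is $0$. Otherwise, the least power of two $t^*\ge\F_g$ lies in $\mathcal T$, and $E_{t^*}>3t^*/8$. So the scan stops at some $t\ge t^*$. There $\F_g\ge t/8$, and the error is at most $8C_2\eps\F_g$.

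\medskip\noindent\textbf{Additive error.}
A gauge satisfies $|c(x+z)-c(x)-c(z)|\le3t\sqrt\omega\,\lambda_t(z)$ at every scale. So $Q_{c,c}(n,m,\eps_0)\le9/\eps_0^2$ for every $\eps_0<1$. By the previous case, an independent sketch with constant accuracy and $\bar Q=O(1)$ finds $t\in[\F_c,3\F_c]$ with probability $0.9$. Output $0$ if $t=0$, and $E_t$ otherwise.

\medskip\noindent\textbf{Space.}
There are $O(\Lambda)$ sketches, each with $L(k+1)B$ counters of $O(\Lambda)$ bits. The seeds take no more space than the counters. The total is $O(\bar Q\Lambda^{21})$. \qed

\section{From the formula to examples}\label{sec:examples}
We evaluate Definition~\ref{def:Q} in three cases. The first recovers a known bound. The second concerns the negative moments of~\cite{BC}. The third is the Chernoff coefficient, which for $a=1/2$ determines the Hellinger distance between two streams of equal length.

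\begin{cor}
Let $\eps\le1/4$ and fix $a>0$. In each case below, $S_{g,c}(n,m,\eps)=\tilde\Theta(K)$, with constants that depend on $a$.
\begin{enumerate}
\item[(i)] For $g=x_1x_2$ and $c=x_1^2+x_2^2$, we have $K=\min\{n,m,\eps^{-2}\}$.
\item[(ii)] For $g(x)=c(x)=x^{-a}$ when $x\ge1$, we have $K=\min\{n,m,(m^a/\eps^2)^{1/(1+a)}\}$.
\item[(iii)] For $a\le1/2$, $g=x_1^ax_2^{1-a}$ and $c=x_1+x_2$, we have $K=\min\{n,m,\eps^{-1/a}\}$.
\end{enumerate}
\end{cor}
\begin{proof}
It suffices to show that $Q=\Theta(K)$. Recall that $1\le Q\le\min\{n,m\}$. For the lower bounds we may assume that $K\ge10$.

(i) By Cauchy--Schwarz, $|D|=x_1z_2+x_2z_1\le t\sqrt\omega\,\lambda_t(z)$, so $Q\le\eps^{-2}$. Conversely, take $x=(1,0)$, $z=(0,1)$ and $t=K/5$. Then $D=1$ and $\omega\le13/K$. This is a witness with $w_t(z)\le7/K$.

(ii) We have $|D|\le2$ and $|D|\le2t\omega$, so every witness has $t\le4/\eps^2$. Then every $y\ge1$ satisfies
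\[
w_t(y)\ge\frac{\eps^2y^{-a}}4+\frac ym\ge\Big(\frac{\eps^2}{4m^a}\Big)^{1/(1+a)},
\]
and so $Q\le4K$. Conversely, take $x=1$, $z=\lceil m/K\rceil$ and $t=\max\{2,Kz^{-a}/5\}$. Then $t\le\min\{K,\eps^{-2}/5\}$, $\omega\le5/t$ and $|D|\ge1$. This is a witness with $w_t(z)\le8/K$.

(iii) The numbers $g(x+z)-g(x)$ and $g(z)$ both lie between $0$ and $2|z|^a|x+z|^{1-a}$. So for $\omega\le4$ we have $|D|\le4t\,w_t(z)^a\sqrt\omega$, which gives $Q\le(4/\eps)^{1/a}$. Conversely, take $t=m$, $x=(0,m)$ and $z=(\lceil m(2\eps)^{1/a}\rceil,0)$. Then $\omega\le4$ and $D\ge2\eps m$. This is a witness with $w_t(z)=O(1/K)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The additivity defect determines the one-pass space complexity of every nonnegative frequency statistic of insertion-only streams, at every accuracy and stream length, up to polylogarithmic factors and constant rescaling. One Tug-of-War sketch with control variates attains it. Three questions remain: \textit{a)} finding the corresponding formula for several passes, where our lower bound argument does not apply; \textit{b)} handling additive error when $c$ is not a gauge; \textit{c)} reducing the logarithmic overhead and the decoding time enough to make the estimator practical.

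\begin{thebibliography}{99}\small
\bibitem{AMM} I.~Aharoni, B.~Maurey, B.~Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. \emph{Israel J. Math.}, 1985.
\bibitem{AMS} N.~Alon, Y.~Matias, M.~Szegedy. The space complexity of approximating the frequency moments. \emph{JCSS}, 1999.
\bibitem{AKR} A.~Andoni, R.~Krauthgamer, I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 2018.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
\bibitem{Bourgain} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 1985.
\bibitem{BZ} M.~Braverman, O.~Zamir. Optimality of frequency moment estimation. STOC 2025.
\bibitem{BC} V.~Braverman, S.~Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. arXiv:1408.5096.
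\bibitem{BCWY} V.~Braverman, S.~Chestnut, D.~Woodruff, L.~Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016.
\bibitem{BO10} V.~Braverman, R.~Ostrovsky. Zero-one frequency laws. STOC 2010.
\bibitem{BO13} V.~Braverman, R.~Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571.
\bibitem{CCF} M.~Charikar, K.~Chen, M.~Farach-Colton. Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 2004.
\bibitem{DN} I.~Dinur, K.~Nissim. Revealing information while preserving privacy. PODS 2003.
\bibitem{GW} S.~Ganguly, D.~Woodruff. High probability frequency moment sketches. arXiv:1805.10885.
\bibitem{Giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{GIM} S.~Guha, P.~Indyk, A.~McGregor. Sketching information divergences. \emph{Machine Learning}, 2008.
\bibitem{IW} P.~Indyk, D.~Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
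\bibitem{Jayram} T.~S.~Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.
\bibitem{JLY} C.~Jiang, Y.~Liu, H.~Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. arXiv:2604.22052.
\bibitem{KP} N.~Kalton, N.~Peck. Twisted sums of sequence spaces and the three space problem. \emph{Trans. AMS}, 1979.
\bibitem{LW} S.~Lavenberg, P.~Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. \emph{Management Science}, 1981.
\bibitem{Li} P.~Li. Compressed counting. SODA 2009.
\bibitem{LNW} Y.~Li, H.~Nguyen, D.~Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
\bibitem{PW} S.~Pettie, D.~Wang. A unified construction of streaming sketches via the L\'evy--Khintchine representation theorem. arXiv:2410.17426.
\bibitem{PVK} R.~Pratap, B.~D.~Verma, R.~Kulkarni. Improving Tug-of-War sketch using Control-Variates method. arXiv:2203.02432.
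\bibitem{SWZ} W.~Swartworth, D.~Woodruff, S.~Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286.
\bibitem{WXZ} D.~Woodruff, S.~Xie, S.~Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270.
\bibitem{WZ} D.~Woodruff, S.~Zhou. Separations for estimating large frequency moments on data streams. arXiv:2105.03773.
\end{thebibliography}

\section{Appendix}
\subsection{Missing proofs from Section~\ref{sec:background}:}
\subsubsection*{Proof of Lemma~\ref{lem:jayram}:}
We follow~\cite{Jayram}. Add dummy indices so that $k$ is a power of two. For disjoint $J,J'$ we have $P_JP_{J'}=P_\emptyset P_{J\cup J'}$ pointwise, and hence $h(P_J,P_{J'})=h(P_\emptyset,P_{J\cup J'})$. Let $J_1,\dots,J_b$ be a partition of $[k]$, with $b$ even. Since $h$ is a Euclidean distance,
\[
\sum_{i<j}h^2(P_{J_i},P_{J_j})\le b\sum_ih^2(P_\emptyset,P_{J_i}).
\]
A random perfect matching contains each pair with probability $1/(b-1)$. So the parts can be merged in pairs while $\sum_ih^2(P_\emptyset,P_{J_i})$ grows by a factor of at most $b/(b-1)$. Start from singletons and repeat. The total factor is at most $\prod_{a\ge1}(1-2^{-a})^{-1}<4$. \qed

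\subsubsection*{Proof of Lemma~\ref{lem:type}:}
Let $q=2(n+1)H$. On $\Z_q^s$, define $\bar d$ as the minimum of $d$ over each residue class. If $\|v\|_\infty\le nH$, every other member of the class of $v$ has a coordinate of absolute value greater than $H$. So $\bar d(v)=d(v)$ for all the vectors in the statement.

Apply Theorem~\ref{thm:bourgain} to the pseudometric $\bar d(u-v)$. Put $\psi(v)=\E_u\|\Phi(u+v)-\Phi(u)\|^2$, with $u$ uniform in $\Z_q^s$. Then $\bar d(v)^2\le\psi(v)\lesssim(s\log q)^2\bar d(v)^2$. By Parseval's identity,
\[
\psi(v)=\sum_\chi a_\chi|\chi(v)-1|^2,
\]
where $\chi$ ranges over the characters of $\Z_q^s$ and $a_\chi\ge0$.

Write $\chi(v_j)=e^{\mathrm i\alpha_{\chi,j}}$ with $|\alpha_{\chi,j}|\le\pi$. Then $|\alpha_{\chi,j}|\le\frac\pi2|\chi(v_j)-1|$ and $|\chi(\sum_j\sigma_jv_j)-1|\le|\sum_j\sigma_j\alpha_{\chi,j}|$. Khintchine's inequality $\E(\sum_j\sigma_j\alpha_j)^{2k}\le(2k\sum_j\alpha_j^2)^k$ needs only $2k$-wise independence. By the triangle inequality in $L^k$,
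\[
\Big(\E\,\psi\Big(\sum_j\sigma_jv_j\Big)^k\Big)^{1/k}\le2k\sum_\chi a_\chi\sum_j\alpha_{\chi,j}^2\le\frac{\pi^2k}2\sum_j\psi(v_j).
\]
Comparing $\psi$ with $\bar d^{\,2}$ on both sides proves the lemma. \qed

\end{document}
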